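# A note on the gap between classical and linearized values for controlled martingales with semicontinuous cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goreac and Serea showed that the classical and linearized values of a stochastic control problem agree for upper semicontinuous costs. We show that, for a lower semicontinuous terminal cost, they can differ by the full oscillation of the cost at every initial state, even for the system $dX=u\,dW$. In dimension 30, we construct a compact set of degenerate volatilities and a closed target that no control process hits with positive probability at the terminal time. Starting at time zero from any state, the linearized problem reaches this target with probability one. A second example has a convex set of covariances and behaves in the same way for controls adapted to a Brownian filtration.

**Keywords:** occupational measures; relaxation gap; controlled martingales; $G$-expectation.

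**AMS MSC 2020:** 93E20; 49J45; 60G44.

## 1 Introduction

A stochastic control problem can be replaced by a linear program over a set of probability measures (see [4], [5], [9], [12]). Goreac and Serea [10] identify this set with the closed convex hull of the occupational measures and use it to derive dynamic programming principles for discontinuous costs. The linearized value $\Lambda$ equals the classical value $V$ when the cost is upper semicontinuous (u.s.c.). For lower semicontinuous (l.s.c.) costs, they point out that equality may fail, and that a convexity assumption restores it for the weak formulation of $V$ ([10], remark 2.5).

Three improvements suggest themselves. First, one may expect $V=\Lambda$ when the coefficients do not depend on the state. For deterministic systems with terminal cost, this follows from Lyapunov's convexity theorem (cf. [1], [14]). Second, one may expect $\Lambda$ to be the l.s.c. envelope of $V$, as it is for deterministic Lipschitz systems with terminal cost. Third, under convexity, one may hope to dispense with the weak formulation. This note shows that all three fail, by the largest possible amount and on the whole state space.

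The system $dX=u\,dW$ also underlies the theory of $G$-expectation. Its strong, weak and relaxed formulations agree for bounded continuous payoffs (cf. [7], [8]; see [11] for recent results on approximation in law). For Borel payoffs, both the strong formulation [13] and the weak one [15] are in use. Nutz and van Handel ([15], section 5) show that convexifying the set of covariances can change the capacity of an event defined through the quadratic variation. Cox and Robinson [6] prove equality of the strong and weak values in a radially symmetric problem whose optimal feedback equation has no strong solution. We know of no earlier example with state-independent coefficients in which a function of the terminal state alone separates these formulations.

Section 2.1 recalls the linear formulation. Section 2.2 gives an explicit example in dimension 7, where the gap is exhibited on a surface. In section 3.1, we embed a general diffusion with compact constraints into a controlled martingale, in such a way that a terminal condition enforces the constraints along the path. Section 3.2 contains the two main examples. They live in dimension 30 and use infinite control sets that are not uniformly elliptic. They have $V\equiv1$ before the horizon, while $\Lambda\equiv0$ until an arbitrarily short time before it. In the convex example, the filtration is assumed to be Brownian. Both examples also show that the closure of the convex hull cannot be omitted from the linearized dynamic programming principle.

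Several ingredients are borrowed. These are the planar martingale that moves on a growing circle (see [6] and the work of Larsson and Ruf quoted there), McKean's logarithmic argument for non-attainability, Doob's $h$-transform and, for the convex example, the theorem on spider martingales of Tsirelson [17] and Barlow, Émery, Knight, Song and Yor [2].

## 2 Classical and linearized values

### 2.1 The set of constraints

We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ that satisfies the usual conditions and carries a $d$-dimensional $\mathbb F$-Brownian motion $W$. We call $\mathbb F$ *Brownian* if it is the augmented natural filtration of a Brownian motion of some finite dimension, possibly larger than $d$. Controls are progressively measurable processes with values in a compact metric space $U$. The state satisfies

$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\mathbb R^N,$$

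with bounded, uniformly continuous coefficients that are Lipschitz in space and Hölder in time. There is no running cost, and the terminal cost $g$ is bounded and Borel. We set

$$V(t,x)=\inf_u\mathbb E[g(X_T)].$$

The weak value $V^w$ is obtained by also minimizing over the filtered space and $W$.

For $t<T$, a control defines a couple $\gamma=(\gamma^1,\gamma^2)$. Here $\gamma^1$ is the law of $(s,X_s,u_s)$ for an independent time $s$, uniform on $[t,T]$, and $\gamma^2$ is the law of $X_T$. These couples form the set $\Gamma(t,T,x)$. The set $\Theta(t,T,x)$ consists of all couples of probability measures on $[t,T]\times\mathbb R^N\times U$ and $\mathbb R^N$ such that

$$\int\phi(T,\cdot)\,d\gamma^2=\phi(t,x)+(T-t)\int\mathcal L^u\phi(s,y)\,\gamma^1(ds\,dy\,du)$$

for every $\phi\in C_b^{1,2}$, where $\mathcal L^u\phi=\partial_t\phi+\langle b,D\phi\rangle+\frac12\operatorname{Tr}(\sigma\sigma^*D^2\phi)$. The linearized value is

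$$\Lambda(t,x)=\inf_{\gamma\in\Theta(t,T,x)}\int g\,d\gamma^2 .$$

Itô's formula gives $\Lambda\le V^w\le V$. By corollary 2.2 in [10],

$$\Theta(t,T,x)=\overline{\operatorname{co}}\,\Gamma(t,T,x)\tag{2.1}$$

for the narrow topology. By theorem 2.4 there, $V=\Lambda$ if $g$ is u.s.c., and $\Lambda$ is l.s.c. if $g$ is l.s.c. Finally, theorem 3.8 in [10] gives

$$\Lambda(t_0,x_0)\ge\inf_{\gamma\in\Theta(t_0,t,x_0)}\int\Lambda(t,y)\,\gamma^2(dy),\qquad t_0<t<T.\tag{2.2}$$

This holds for u.s.c. $g$, and also for l.s.c. $g$ if the sets $\{(\sigma\sigma^*,b)(t,x,u):u\in U\}$ are convex.

### 2.2 State-independent coefficients

Let $\mathcal D$ be a compact subset of the cone $\mathcal S^N_+$ of nonnegative symmetric matrices. A *$\mathcal D$-martingale* is a continuous martingale $X$, on any filtered space, such that $d\langle X\rangle_s=a_s\,ds$ with $a_s\in\mathcal D$ almost everywhere. We call $a$ its covariance. If $\mathcal D$ is convex, the set of laws of $\mathcal D$-martingales with a given starting point is narrowly closed ([15], lemma 3.2).

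**Proposition 2.1.** *Let $U\subset\mathbb R^{N\times d}$ be compact, $b=0$, $\sigma(t,x,u)=u$ and $\mathcal A=\{uu^*:u\in U\}$. Then $\{\gamma^2:\gamma\in\Theta(t,T,x)\}$ is the set of terminal laws of $\operatorname{co}\mathcal A$-martingales on $[t,T]$ starting from $x$.*

*Proof.* The laws of these martingales form a convex, tight and closed set. Their terminal laws therefore form a convex compact set, which contains $\gamma^2$ for every $\gamma\in\Gamma(t,T,x)$. One inclusion now follows from (2.1).

Conversely, $m\mapsto\int uu^*\,m(du)$ maps the compact metric space of probability measures on $U$ continuously onto $\operatorname{co}\mathcal A$. It thus has a Borel right inverse $a\mapsto m_a$. Given a $\operatorname{co}\mathcal A$-martingale $X$, put

$$\gamma^1(ds\,dy\,du)=(T-t)^{-1}\,\mathbb E\big[\delta_{X_s}(dy)\,m_{a_s}(du)\big]\,ds$$

and let $\gamma^2$ be the law of $X_T$. By Itô's formula, $\gamma\in\Theta(t,T,x)$. $\square$

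The next example is not needed later. It allows a drift, and shows in a few lines how a terminal condition can constrain the whole path.

**Proposition 2.2.** *Let $U$ be the unit sphere of $\mathbb R\times\mathbb C$ and let $W$ be a complex Brownian motion. In $\mathbb C\times\mathbb C\times\mathbb R\times\mathbb C=\mathbb R^7$, consider*

$$dz=u_1\,dW,\qquad dw=u_2\,dW,\qquad d\xi=u_1\,ds,\qquad d\zeta=u_2\,ds.$$

*Let $K=\{w=z^2/2,\ \xi=0,\ \zeta=0\}$ and $g=1-1_K$. Then $V^w=1$ on $[0,T)\times\mathbb R^7$, and $\Lambda=0$ on $[0,T)\times K$.*

*Proof.* A process $c+\int_t^\cdot h\,dW$, with $c\in\mathbb C$ and $h$ complex-valued, is a time-changed planar Brownian motion. Since points are polar, $h=0$ a.e. on $[t,T]$, almost surely on the event that this process vanishes at time $T$. For any control,

$$d(w-z^2/2)=(u_2-u_1z)\,dW,\qquad d(\zeta-\xi z)=(u_2-u_1z)\,ds-\xi u_1\,dW.$$

On $\{X_T\in K\}$, the first identity gives $u_2=u_1z$ a.e. In particular, $u_1\ne0$ a.e. On the same event, the second identity then gives $\zeta_t-\xi_tz_t-\int_t^T\xi u_1\,dW=0$, so $\xi u_1=0$ a.e. Thus $\xi\equiv0$, which contradicts $\xi'=u_1\neq0$. The event is therefore negligible.

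Starting from $K$, solve $dz=(1+|z|^2)^{-1/2}dW$ and set $w=z^2/2$, $\xi=0$, $\zeta=0$. Give weight $1/2$ to each of the controls $\pm(1+|z|^2)^{-1/2}(1,z)$. They have the same covariance and opposite drifts. Itô's formula thus produces $\gamma\in\Theta(t,T,x)$ with $\gamma^2(K)=1$. $\square$

## 3 A maximal gap for controlled martingales

### 3.1 An embedding property

We say that an $\mathbb R^n$-valued process $Y$ has characteristics $(\beta,\alpha)$ if $dY_s=\beta_s\,ds+dM_s$, where $M$ is a continuous local martingale with $d\langle M\rangle_s=\alpha_s\,ds$. We fix $n\ge3$ and a compact set

$$\mathcal C\subset[0,1]\times\mathbb R^n\times\mathbb R^n\times\mathcal S^n_+ .$$

The condition $(s,Y_s,\beta_s,\alpha_s)\in\mathcal C$ describes a controlled diffusion with state constraints. Let $\mathcal C^{co}$ be obtained by taking the convex hull in $(\beta,\alpha)$ for each fixed $(s,y)$. Our only assumption is the following.

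**(H)** On some filtered space, there is a process $Y$ on $[0,1]$ with $Y_0=0$ and $(s,Y_s,\beta_s,\alpha_s)\in\mathcal C^{co}$, $ds\otimes d\mathbb P$-a.e.

**The state space.** We take $N=8n+6$ and $d=2n+3$. We write

$$x=(p,q,w)\in\mathbb C^3\times\mathbb C^n\times\mathbb C^{3\times n}=\mathbb R^N,\qquad (p\otimes q)_{jk}=p_jq_k.$$

Linear maps and adjoints are understood over $\mathbb R$. The Hilbert–Schmidt norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a small $\varepsilon>0$, we define

$$F(x)=w-p\otimes q,\qquad c(x)=|p_1|^2-3,\qquad \pi_k(x)=\frac{|q_k|^2-|p_1|^2}{\varepsilon}\quad(1\le k\le n).$$

On the manifold $\{F=0\}$, the function $c$ will play the role of time, and $\pi$ that of $Y$.

**The controls.** A *label* is a tuple $\ell=(s,y,\beta,\alpha,\varphi,\psi)$ with angles $\varphi\in(\mathbb R/2\pi\mathbb Z)^3$ and $\psi\in(\mathbb R/2\pi\mathbb Z)^n$, and with

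$$(s,y,\beta,\alpha)\in\mathcal C^{co}\cup\big([-2,0]\times\{(0,0,0)\}\big).$$

It is *strict* if this holds with $\mathcal C$ in place of $\mathcal C^{co}$. To a label we associate

$$r=\sqrt{3+s},\qquad r_k=\sqrt{3+s+\varepsilon y_k},\qquad \tau_k=\Big(1+\varepsilon\beta_k-\frac{\varepsilon^2\alpha_{kk}}{4r_k^2}\Big)^{1/2},$$

$$p_\ell=(re^{i\varphi_j})_j,\qquad q_\ell=(r_ke^{i\psi_k})_k,\qquad x_\ell=(p_\ell,q_\ell,p_\ell\otimes q_\ell).$$

For $h=(h^1,h^2,h^3)\in\mathbb R^3\times\mathbb R^n\times\mathbb R^n$, we put

$$(Ph)_j=ie^{i\varphi_j}h^1_j,\qquad (Qh)_k=e^{i\psi_k}\Big(i\tau_kh^2_k+\frac{\varepsilon}{2r_k}(\alpha^{1/2}h^3)_k\Big),$$

and we define $u_\ell\in\mathbb R^{N\times d}$ by

$$u_\ell h=\big(Ph,\ Qh,\ Ph\otimes q_\ell+p_\ell\otimes Qh\big).$$

We have $|P|^2=3$ and $\|P\|=1$. As $\varepsilon\to0$, we have $|Q|^2\to n$ and $\|Q\|\to1$, uniformly in $\ell$. We fix $\varepsilon$ so small that all the radicands above are at least $1/2$ and

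$$|Q|^2\ge 2.9,\qquad\|Q\|^2\le1.2.\tag{3.1}$$

For fixed $(s,y,\varphi,\psi)$, the matrix $u_\ell u_\ell^*$ is affine in $(\tau_1^2,\dots,\tau_n^2,\alpha)$. Hence

$$u_\ell u_\ell^*\ \text{ is affine in }(\beta,\alpha).\tag{3.2}$$

At the point $x_\ell$, direct differentiation gives

$$c=s,\quad Dc\,u_\ell=0,\quad\mathcal L^{u_\ell}c=1,\qquad \pi=y,\quad D\pi\,u_\ell h=\alpha^{1/2}h^3,\quad\mathcal L^{u_\ell}\pi=\beta.\tag{3.3}$$

Here and below, $\mathcal L^u=\frac12\operatorname{Tr}(uu^*D^2)$. The last identity uses $\mathcal L^{u_\ell}|q_k|^2=\tau_k^2+\varepsilon^2\alpha_{kk}/(4r_k^2)=1+\varepsilon\beta_k$.

**The targets.** We introduce the compact sets

$$\mathcal K=\{x_\ell:(s,y,\beta,\alpha)\in\mathcal C\},\qquad K_s=\mathcal K\cap\{c=s\}\quad(0\le s\le1).$$

Let $S_\eta$ be the closed $\eta$-neighborhood of $S=\{u_\ell:s\in[-2,-1]\}$ in $\mathbb R^{N\times d}$. Our control set and its covariances are

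$$U=\{u_\ell:\ell\text{ strict}\}\cup S_\eta,\qquad\mathcal A=\{uu^*:u\in U\}.\tag{3.4}$$

Both sets are compact. The controls in $S_\eta$ will serve to reach $\{F=0\}$ at points far from $\mathcal K$. We first show that this manifold cannot be entered near $\mathcal K$.

**Proposition 3.1.** *There are $\eta>0$ and a bounded open set $O\supset\mathcal K$ such that the following hold for all $x\in O$ and $a\in\operatorname{co}\mathcal A$.*

1. *If $F(x)\neq0$, then $\operatorname{Tr}\big(aD^2\log|F|\big)(x)\ge0$.*

2. *If $F(x)=0$, $c(x)>0$ and $DF(x)\,a\,DF(x)^*=0$, then $x\in\mathcal K$ and, at $x$,*

$$Dc\,a\,Dc^*=0,\qquad\tfrac12\operatorname{Tr}(aD^2c)=1,\qquad\big(c,\ \pi,\ \tfrac12\operatorname{Tr}(aD^2\pi),\ D\pi\,a\,D\pi^*\big)\in\mathcal C^{co}.$$

*If $a\in\mathcal A$, the last quadruple belongs to $\mathcal C$.*

*Proof.* For $u\in\mathbb R^{N\times d}$, put $G=DF(x)u$ and $\Delta(x,u)=|G|^2-2\|G\|^2$. Wherever $F\ne0$,

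$$\mathcal L^u\log|F|=\frac{|G|^2-2|G^*F|^2/|F|^2}{2|F|^2}+\frac{\langle F,\mathcal L^uF\rangle}{|F|^2}\ \ge\ \frac{\Delta(x,u)-2|F|\,|\mathcal L^uF|}{2|F|^2}.\tag{3.5}$$

Take first $u=u_\ell$, and set $\rho^2=|p_\ell-p|^2+|q_\ell-q|^2$. Then

$$Gh=Ph\otimes(q_\ell-q)+(p_\ell-p)\otimes Qh.$$

For each vector $e_m$ of the canonical basis of $\mathbb R^d$, either $Pe_m=0$ or $Qe_m=0$. Consequently,

$$\mathcal L^{u_\ell}F=-\sum_mPe_m\otimes Qe_m=0,\qquad |G|^2=3|q_\ell-q|^2+|Q|^2|p_\ell-p|^2\ge2.9\,\rho^2 .$$

By (3.1) and the Cauchy–Schwarz inequality,

$$|Gh|\le|h^1|\,|q_\ell-q|+\sqrt{1.2}\,|(h^2,h^3)|\,|p_\ell-p|\le\sqrt{1.2}\,\rho\,|h|.$$

It follows that

$$\Delta(x,u_\ell)\ge\rho^2/2\qquad\text{for all }x\text{ and }\ell.\tag{3.6}$$

If $x\in\mathcal K$ and $\ell$ has $s\le-1$, then $|p_j|\ge\sqrt3$ and $|(p_\ell)_j|\le\sqrt2$. Thus $\Delta\ge\frac32(\sqrt3-\sqrt2)^2>\frac1{10}$ on $\mathcal K\times S$. By compactness, there are $\eta>0$ and a bounded open set $O\supset\mathcal K$ such that

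$$\Delta\ge1/10\quad\text{on }O\times S_\eta.\tag{3.7}$$

The vector $\mathcal L^uF$ does not depend on $x$ and is bounded for $u\in S_\eta$. Since $F=0$ on $\mathcal K$, we may shrink $O$ so that $2|F|\,|\mathcal L^uF|\le1/10$ on $O\times S_\eta$. The right-hand side of (3.5) is then nonnegative for all $u\in U$ and all $x\in O$ with $F(x)\neq0$. The first assertion follows by linearity in $a$.

For the second, write $a=\sum_i\lambda_iu_iu_i^*$ as a finite convex combination with $\lambda_i>0$ and $u_i\in U$. The hypothesis forces $DF(x)u_i=0$, so $\Delta(x,u_i)=0$. By (3.7), $u_i=u_{\ell_i}$ for a strict label $\ell_i$. By (3.6) and $F(x)=0$, we have $x=x_{\ell_i}$. The time component of $\ell_i$ is $c(x)>0$, so its first four components form an element of $\mathcal C$. It remains to average (3.3). If $a\in\mathcal A$, a single term suffices. $\square$

From now on, $\eta$ and $O$ are fixed.

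**Proposition 3.2.** *Let $0\le s_0<s_1\le1$, let $X$ be a $\operatorname{co}\mathcal A$-martingale on $[s_0,s_1]$, and let $(\beta,\alpha)$ be the characteristics of $Y=\pi(X)$. Almost surely on $\{X_{s_1}\in K_{s_1}\}$,*

$$X_s\in K_s\ \text{ for all }s\in[s_0,s_1],\qquad(s,Y_s,\beta_s,\alpha_s)\in\mathcal C^{co}\ \text{ for a.e. }s\in[s_0,s_1].$$

*If $X$ is an $\mathcal A$-martingale, one can replace $\mathcal C^{co}$ by $\mathcal C$.*

*Proof.* Fix $t\in[s_0,s_1)$ and integers $k>m\ge1$. Let $E=\{X_t\in O,\ |F(X_t)|>1/m\}$. Let $\nu$ be the first time after $t$ at which $X\notin O$ or $|F(X)|\le1/k$, truncated at $s_1$. On $E$, the process $\log|F(X_{\cdot\wedge\nu})|$ is a bounded submartingale by proposition 3.1. Therefore,

$$(\log k)\,\mathbb P\big(E\cap\{|F(X_\nu)|=1/k\}\big)\le\log m+\sup_{\overline O}\log^+|F|.$$

We let $k\to\infty$ and take the union over all $m$ and all rational $t$. By continuity of the paths, the following holds outside a null set.

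(a) If $X$ stays in $O$ on an interval $[t,t']$ and $F(X_{t'})=0$, then $F(X)=0$ on $[t,t']$.

We enlarge the null set so that two standard facts also hold (see [16], chapters IV and VI).

(b) $DF(X_s)\,a_s\,DF(X_s)^*=0$ for a.e. $s$ such that $F(X_s)=0$. This is the occupation times formula applied to the coordinates of $F(X)$.

(c) The martingale part of $c(X)$ is constant on every interval on which its bracket is constant.

We now argue on a fixed path with $X_{s_1}\in K_{s_1}$. Suppose that $X_{t'}\in K_{t'}$ and that $X$ stays in $O\cap\{c>0\}$ on $[t,t']$. By (a) and (b), the second part of proposition 3.1 applies to $(X_s,a_s)$ for a.e. $s\in[t,t']$. By (c),

$$c(X_s)=c(X_{t'})-(t'-s)=s\qquad\text{on }[t,t'].$$

Since $\mathcal K$ is closed, $X_s\in K_s$ on all of $[t,t']$. The required inclusion for the characteristics holds a.e. on this interval.

Let $s_*$ be the infimum of those $t\in[s_0,s_1]$ for which $X_s\in K_s$ on $[t,s_1]$. By continuity, $X_{s_*}\in K_{s_*}$. If $s_*>s_0$, then $X_{s_*}$ lies in the open set $O\cap\{c>0\}$. The preceding argument then applies to a short interval ending at $s_*$, which is a contradiction. Hence $s_*=s_0$, and the argument applies to $[t,s_1]$ for every $t>s_0$. $\square$

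**Proposition 3.3.** *Assume (H). There is an open ball $B\subset\mathbb R^N$ such that, for every $x\in B$, some $\operatorname{co}\mathcal A$-martingale $X$ on $[-2,1]$ satisfies $X_{-2}=x$ and $X_1\in K_1$ almost surely. Its law can be chosen Borel in $x$.*

*Proof.* We first treat a single starting point. Take $Y$ from (H), with martingale part $M$, and extend $Y,M,\beta,\alpha$ by zero to $[-2,0)$. On a product extension, take independent Brownian motions $W^1$ and $W^2$ on $[-2,1]$, of dimensions $3$ and $n$. Evaluate $r,r_k,\tau_k$ along $(s,Y_s,\beta_s,\alpha_s)$ and define

$$\varphi_j(s)=\int_{-2}^s\frac{dW^1_j}{r},\qquad\psi_k(s)=\int_{-2}^s\frac{\tau_k}{r_k}\,dW^2_k .$$

This gives labels $\ell_s$ and a continuous process $Z_s=x_{\ell_s}$, whose components we write $(p,q,p\otimes q)$. Itô's formula yields $dr_k=(\tau_k^2\,ds+\varepsilon\,dM_k)/(2r_k)$, and then

$$dp_j=ie^{i\varphi_j}dW^1_j,\qquad dq_k=e^{i\psi_k}\Big(i\tau_k\,dW^2_k+\frac{\varepsilon}{2r_k}\,dM_k\Big),\qquad d(p\otimes q)=dp\otimes q+p\otimes dq.$$

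Thus $Z$ is a bounded martingale with covariance $u_{\ell_s}u_{\ell_s}^*$, which lies in $\operatorname{co}\mathcal A$ by (3.2). By continuity and compactness, $Z_1\in K_1$. The starting point $z_*=Z_{-2}$ is deterministic.

We now move the starting point by an $h$-transform. On $[-2,-1]$, the angles $\theta=(\varphi,\psi)$ satisfy $d\theta=r^{-1}d(W^1,W^2)$. On this interval $Z_s=\Phi(s,\theta_s)$, where

$$\Phi(s,\theta)=\Big((re^{i\varphi_j})_j,\ (re^{i\psi_k})_k,\ (r^2e^{i(\varphi_j+\psi_k)})_{j,k}\Big).$$

The increment $\theta_{-1}-\theta_s$ is independent of $\mathcal F_s$ and is Gaussian with covariance $\log\big(2/(3+s)\big)I$. The conditional covariance matrix of $Z_{-1}$ given $\mathcal F_s$ therefore has the form $\Sigma(s,\theta_s)$. Here $\Sigma$ is a trigonometric polynomial in $\theta$ with coefficients smooth in $s\in[-2,-1]$, and $\Sigma(-1,\cdot)=0$.

The real coordinates of $\Phi(-1,\cdot)$, together with the constant $1$, are linearly independent functions on the torus. Since $\theta_{-1}$ has a positive density, $\Sigma_0=\Sigma(-2,0)$ is invertible.

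For $x$ close to $z_*$, set

$$\lambda=\Sigma_0^{-1}(x-z_*),\qquad H_s=1+\langle\lambda,Z_{s\wedge(-1)}-z_*\rangle .$$

For small $\lambda$, the process $H$ is a martingale of mean one with $H\ge1/2$. Thus $d\mathbb Q=H_{-1}\,d\mathbb P$ defines an equivalent probability measure. We put

$$X_s=Z_s+\frac{\Sigma(s,\theta_s)\lambda}{H_s}\quad(s\le-1),\qquad X_s=Z_s\quad(s\ge-1).$$

This process is continuous, $X_{-2}=x$ and $X_1\in K_1$. Moreover, $H_sX_s=\mathbb E[H_{-1}Z_1\mid\mathcal F_s]$ for all $s$. Hence $X$ is a $\mathbb Q$-martingale, and its bracket is the same under $\mathbb P$ and $\mathbb Q$.

It remains to check the covariance on $[-2,-1]$. There $X_s=\Phi_\lambda(s,\theta_s)$, where $\Phi_\lambda$ is smooth and tends to $\Phi$ in $C^1$ as $\lambda\to0$. The covariance is $v_sv_s^*$, where $v_s$ is the matrix $r^{-1}D_\theta\Phi_\lambda(s,\theta_s)$ completed by $n$ zero columns. For $\lambda=0$, this matrix is $u_{\ell_s}\in S$. Consequently, $v_s\in S_\eta$ for all $s\in[-2,-1]$ whenever $x$ lies in a sufficiently small ball $B$ around $z_*$. Measurability in $x$ is clear from the formulas. $\square$

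### 3.2 Value functions and dynamic programming

Let $\mathbb T$ be the union of three half-lines of the plane that leave the origin at mutual angles $2\pi/3$. We need two known facts about it.

- Walsh's Brownian motion on $\mathbb T$ with equal weights is a continuous martingale whose norm is a reflected Brownian motion [3]. In particular, its covariance has trace one.
- In a Brownian filtration, every continuous martingale that starts from the origin and stays in $\mathbb T$ is identically zero ([17], [2]).

**Theorem 3.4.** *Let $N=30$, $b=0$ and $\sigma(t,x,u)=u$. There are compact sets $U_1\subset\mathbb R^{30\times9}$ and $U_2\subset\mathbb R^{30\times30}$, with $\{uu^*:u\in U_2\}$ convex, that have the following property. For $U\in\{U_1,U_2\}$ and $0<\delta\le T/3$, there is a closed set $K$, a locally finite disjoint union of translates of a six-dimensional real-analytic torus, such that the l.s.c. cost $g=1-1_K$ satisfies the assertions below.*

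1. *$\Lambda=0$ on $[0,T-3\delta]\times\mathbb R^N$. For $t\in[T-\delta,T]$, one has $\Lambda(t,\cdot)=1$ outside a closed Lebesgue-null set.*

2. *If $U=U_1$, then $V=V^w=1$ on $[0,T)\times\mathbb R^N$, for every filtration.*

3. *If $U=U_2$, then $V^w=\Lambda$. If moreover $\mathbb F$ is Brownian, then $V=1$ on $[0,T)\times\mathbb R^N$.*

4. *Suppose that $U=U_1$, or that $U=U_2$ and $\mathbb F$ is Brownian. For all $x_0\in\mathbb R^N$, $t_0\in[0,T-3\delta]$ and $t\in[T-\delta/4,T)$,*

$$\Lambda(t_0,x_0)=0,\qquad\inf_{\gamma\in\operatorname{co}\Gamma(t_0,t,x_0)}\int\Lambda(t,y)\,\gamma^2(dy)=1.$$

**Remark 3.5.** 1. Since $0\le g\le1$, the gap is the largest possible. Some delay before $T$ is also necessary. Indeed, for $x\notin K$, Chebyshev's inequality gives $\Lambda(t,x)\ge1-C(T-t)/\operatorname{dist}(x,K)^2$.

2. Under the hypotheses of the last assertion, let $g_0$ be any l.s.c. cost with values in $[0,1]$. Replacing it by the l.s.c. cost $g_0(1-1_K)$ leaves $V$ unchanged before time $T$, and makes $\Lambda$ vanish up to time $T-3\delta$. Thus $\Lambda$ cannot be recovered from the restriction of $V$ to $[0,T)\times\mathbb R^N$, by an envelope or otherwise.

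3. The system with $U=U_2$ satisfies the hypotheses of (2.2). The last assertion shows that $\Theta$ cannot be replaced there by $\operatorname{co}\Gamma$.

4. For the compact convex set $\mathcal D=\{uu^*:u\in U_2\}$, the $G$-expectation of the payoff $1_K(X_T)$ is $0$ in the strong formulation and $1$ in the weak one.

*Proof of theorem 3.4.* We apply section 3.1 twice with $n=3$, so that $N=30$ and $d=9$.

*The set $U_1$.* Take

$$\mathcal C=[0,1]\times\{0\}\times\{-e_1,e_1\}\times\{0\}.$$

Assumption (H) holds with $Y=0$. We let $U_1$ be the control set (3.4).

*The set $U_2$.* We view $\mathbb T$ as a subset of $\mathbb R^3$. For $m\ge0$, put

$$\vartheta_m=1-2^{-m},\qquad J_m=[\vartheta_{2m},\vartheta_{2m+1}],\qquad I_m=[\vartheta_{2m+1},\vartheta_{2m+2}],$$

and let $R_m=2^{-2m-3}$ be the length of $J_{m+1}$. Let $\mathcal C$ consist of those $(s,y,\beta,\alpha)$ with $y\in\mathbb T$, $|\beta|\le1$ and $\operatorname{Tr}\alpha\le1$ that satisfy one of the following conditions:

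- for some $m$, $s\in J_m$ and $|y|\le\vartheta_{2m+1}-s$;
- for some $m$, $s\in I_m$, $|y|\le R_m$, $\beta=0$, and either $\operatorname{Tr}\alpha=1$ or $|y|=R_m$;
- $s=1$ and $y=0$.

This set is compact, and it coincides with $\mathcal C^{co}$ over the interior of each $I_m$.

To verify (H), let $Y=0$ on $J_0$. On $I_m$, let $Y$ be a new independent Walsh Brownian motion, started from the origin and stopped when its norm reaches $R_m$. On $J_{m+1}$, let $Y$ return to the origin along its ray at unit speed and then wait there. With $Y_1=0$, this process satisfies (H).

With $\mathcal A$ given by (3.4), we set $U_2=\{a^{1/2}:a\in\operatorname{co}\mathcal A\}$. Its set of covariances is the convex set $\operatorname{co}\mathcal A$.

*The target.* In both cases,

$$K_1=\{(p,q,p\otimes q):|p_j|=|q_k|=2\text{ for all }j,k\}$$

is a six-dimensional torus. Let $B$ be the ball of proposition 3.3. If $\Xi$ is an invertible matrix of sufficiently small norm, the lattice $L=\Xi\mathbb Z^N$ satisfies $B+L=\mathbb R^N$. The set $K_1-K_1$ is a smooth image of a twelve-dimensional torus, so it is Lebesgue-null. For almost every $\Xi$, it therefore contains no nonzero point of $L$. We fix such a small $\Xi$ and put

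$$K=\sqrt\delta\,(K_1+L).$$

Changing time to $s=1-(T-t)/\delta$ and dividing the state by $\sqrt\delta$ leaves covariances unchanged. We use these variables in the rest of the proof. The horizon becomes $1$, the target becomes $K_1+L$, and the times $T-3\delta$, $T-\delta$ and $T-\delta/4$ become $-2$, $0$ and $3/4$. In both cases, proposition 2.1 gives

$$1-\Lambda(s,x)=\sup\big\{\mathbb P(X_1\in K_1+L):X\text{ is a }\operatorname{co}\mathcal A\text{-martingale with }X_s=x\big\}.\tag{3.8}$$

1\. Given $x\in\mathbb R^N$, choose $l\in L$, in a Borel way, so that $x-l\in B$. Translate by $l$ the martingale of proposition 3.3 that starts from $x-l$. By (3.8), $\Lambda(-2,x)=0$. From an earlier time, use a constant control until time $-2$ and continue with this Borel family of laws. Hence $\Lambda(s,\cdot)=0$ for all $s\le-2$.

For $0\le s<1$, apply proposition 3.2 to the martingales $X-l$, $l\in L$. Together with (3.8), it gives

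$$\Lambda(s,x)=1\qquad\text{for }x\notin K_s+L.\tag{3.9}$$

This is also true for $s=1$. The set $K_s+L$ is closed, and it is null because $K_s\subset\{F=0\}$.

2\. Consider the first choice of $\mathcal C$. Let $X$ be an $\mathcal A$-martingale on $[s_0,s_1]$, where $0\le s_0<s_1\le1$. We claim that

$$\mathbb P(X_{s_1}\in K_{s_1}+L)=0.\tag{3.10}$$

By translation invariance and countability of $L$, it suffices to consider $\{X_{s_1}\in K_{s_1}\}$. On this event, proposition 3.2 shows that $Y=\pi(X)$ vanishes on $[s_0,s_1]$, with $\alpha=0$ and $|\beta|=1$ a.e. The martingale part of $Y$ is then constant, so $\beta=0$ a.e. This contradiction proves (3.10).

Every $U_1$-valued control, on any filtered space, produces an $\mathcal A$-martingale. Taking $s_1=1$ gives the assertion.

3\. Consider the second choice of $\mathcal C$. On an extension of its probability space, any $\operatorname{co}\mathcal A$-martingale can be written as $dX=a^{1/2}dW$. Thus $V^w=\Lambda$ by (3.8).

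Now let $X$ be a $\operatorname{co}\mathcal A$-martingale in a Brownian filtration. We claim that (3.10) holds whenever $J_m\cup I_m\subset[s_0,s_1]\subset[0,1]$ for some $m$. Again it suffices to consider $E=\{X_{s_1}\in K_{s_1}\}$. Write $I_m=[s',s'']$, let $M$ be the martingale part of $Y=\pi(X)$, and define the stopping time

$$\nu=\inf\{s\ge s':M_s-M_{s'}\notin\mathbb T\}\wedge s''.$$

Since $\mathbb T$ is closed, the martingale $M_{s\wedge\nu}-M_{s'}$, extended by zero before $s'$, stays in $\mathbb T$. By the theorem of [17] and [2] recalled above, it vanishes identically.

On $E$, proposition 3.2 gives $|Y_s|\le s'-s$ a.e. on $J_m$, so $Y_{s'}=0$. It also gives $Y\in\mathbb T$ on $I_m$, with $\beta=0$ a.e. there. Hence $Y=M-M_{s'}$ on $I_m$ and $\nu=s''$. It follows that $Y=0$ on $I_m$ and $\alpha=0$ a.e. on $I_m$. But the definition of $\mathcal C$ requires $\operatorname{Tr}\alpha=1$ when $s$ is interior to $I_m$ and $y=0$. Therefore $\mathbb P(E)=0$.

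Any interval $[s_0,1]$ with $s_0<1$ contains $J_m\cup I_m$ for large $m$. Taking $s_1=1$ gives $V=1$ before the horizon.

4\. In the new variables, the initial time is at most $-2$ and the intermediate time $s_1$ lies in $[3/4,1)$. Since $J_0\cup I_0=[0,3/4]$, the equality (3.10) applies in both cases with $s_0=0$. Together with (3.9), it shows that $\Lambda(s_1,X_{s_1})=1$ almost surely, for every control. The integral in the statement therefore equals $1$ on $\Gamma$, and hence on $\operatorname{co}\Gamma$. The equality $\Lambda(t_0,x_0)=0$ is part of the first assertion. $\square$

Noise is essential to these examples. Suppose that $\sigma=0$ and that $g$ is l.s.c. Let $y$ minimize $g$ over the closure of the set reachable from $(t,x)$ at time $T$. By (2.1), $\Lambda(t,x)\ge g(y)$. Choose controls whose endpoints tend to $y$, and solve the equation backward from $y$ with these controls. By Gronwall's inequality, this gives points $x_k\to x$ with $V(t,x_k)\le g(y)$. So $\Lambda(t,\cdot)$ is the l.s.c. envelope of $V(t,\cdot)$, in contrast with proposition 2.2 and theorem 3.4.

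We do not claim that the dimensions 7 and 30 are minimal, and we leave open whether a gap can occur for state-independent coefficients and a finite control set.
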